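# A short proof of the minimaxity of Maruyama's estimators of a normal variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maruyama's estimators $\delta^V_\alpha$, $\alpha\ge1$, of the variance of a multivariate normal distribution with unknown mean are known to be minimax under scaled quadratic loss. A short, self-contained proof is given. A first order differential equation expresses their gain in risk over the best affine equivariant estimator as the expectation of a nonnegative quantity. The same identity shows that minimaxity fails for $0<\alpha<1$.

## 1 Introduction

Suppose that $X\sim N_p(\theta,\sigma^2I_p)$ and $S\sim\sigma^2\chi^2_n$ are observed independently, where $n,p\ge1$ and both $\theta$ and $\sigma^2$ are unknown. An estimator $\delta$ of $\sigma^2$ is judged by the loss $(\delta/\sigma^2-1)^2$. We write

$$Z=\|X\|^2/S,\qquad T=\|X\|^2+S,\qquad m=n+p+2,\qquad \lambda=\|\theta\|^2/\sigma^2 .$$

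The best affine equivariant estimator $\delta_0=S/(n+2)$ has constant risk $2/(n+2)$ and is minimax. For completeness, this classical fact is proved in Remark 2.3. Stein (1964) found that $\delta_0$ is dominated by $\delta^{ST}=\min(\delta_0,T/m)$, and Brewster and Zidek (1974) found a smooth dominating estimator $\phi^{BZ}(Z)S$. Maruyama (1998) connected the two by the family $\delta^V_\alpha=\phi^V_\alpha(Z)S$, where

$$\phi^V_\alpha(z)=\frac1m\,\frac{\int_0^1 r^{\alpha p/2-1}(1+rz)^{-\alpha m/2}\,dr}{\int_0^1 r^{\alpha p/2-1}(1+rz)^{-\alpha m/2-1}\,dr}.$$

The value $\alpha=1$ gives the Brewster–Zidek estimator, and $\alpha\to\infty$ gives Stein's. His main theorem states that $\delta^V_\alpha$ is minimax for every $\alpha\ge1$.

The known proof has two layers. First, hypergeometric identities and a comparison of power series show that $\phi^V_\alpha$ is nondecreasing and lies between $\phi^{BZ}$ and $1/(n+2)$. Second, the theorem of Brewster and Zidek (1974) turns these properties into a risk inequality. The shortest proof of that theorem known to us is due to Kubokawa (1994). It combines an integral expression of the risk difference with the monotonicity of the ratio of a noncentral to a central chi square distribution function. The recent paper of Kourouklis (2026) also treats Maruyama's estimators through Kubokawa's conditions.

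In this paper both layers are replaced by a direct computation of the risk. No special functions, monotone likelihood ratios or comparisons between different values of $\alpha$ are needed, and the case $\alpha=1$ is proved along with the others.

The tools are standard. Conditioning on a Poisson variable goes back to Stein (1964); see also Strawderman (1974) and Maruyama (2026). Our integration by parts is the chi square identity of Efron and Morris (1976). Riccati equations were used to compare risks of estimators of a normal mean by DasGupta and Strawderman (1997). What we add is the use of the Riccati equation (2.4), together with the splitting (2.6), to obtain the identity (2.5), which we have not seen elsewhere.

## 2 Main results

We begin with a differential equation. Fix $\alpha>0$, write $\phi=\phi^V_\alpha$ and $\delta=\delta^V_\alpha$, and put

$$u(z)=1-(n+2)\phi(z),\qquad v(z)=1-\frac{m\,\phi(z)}{1+z}\qquad(z>0).$$

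Evaluated at $Z$, these are the relative amounts by which $\delta$ falls short of the two branches of Stein's estimator:

$$\delta=(1-u)\,\delta_0=(1-v)\,T/m. \tag{2.1}$$

Let $g(t)=t^{\alpha p/2-1}(1+t)^{-\alpha m/2-1}$ and $G(z)=\int_0^zg(t)\,dt$. The substitution $t=rz$, followed by differentiation, gives

$$\phi(z)=\frac{1}{mG(z)}\int_0^z(1+t)g(t)\,dt,\qquad \phi'(z)=\frac{(1+z)g(z)}{mG(z)}\,v(z). \tag{2.2}$$

Thus $m\phi(z)$ is a weighted average of $1+t$ over $0<t<z$, so that $0<v<1$. The function $t(1+t)g(t)=t^{\alpha p/2}(1+t)^{-\alpha m/2}$ vanishes at $0$ and has derivative $(\alpha/2)\{p-(n+2)t\}g(t)$. Hence

$$u(z)=\frac{1}{mG(z)}\int_0^z\{p-(n+2)t\}g(t)\,dt=\frac{2z}{\alpha}\,\frac{(1+z)g(z)}{mG(z)}>0. \tag{2.3}$$

(This is an elementary form of Maruyama's hypergeometric expression for $\phi$.) Comparing (2.2) with (2.3), we obtain

$$2z\,\phi'(z)=\alpha\,u(z)v(z),\qquad 0<u<1,\quad 0<v<1. \tag{2.4}$$

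The risk $R(\lambda,\delta)$ depends on the parameters only through $\lambda$, so we take $\sigma^2=1$. We represent $\|X\|^2$ as $\chi^2_{p+2J}$ given $J$, where $J$ is Poisson with mean $\lambda/2$ and $(J,\|X\|^2)$ is independent of $S$. Inside expectations, $u$ and $v$ stand for $u(Z)$ and $v(Z)$.

**Theorem 2.1.** *For every $\alpha>0$ and $\lambda\ge0$,*

$$R(\lambda,\delta_0)-R(\lambda,\delta^V_\alpha)=E\left[\delta_0\,u\left\{(\alpha-1)\,v+\frac{2J}{m}(1-v)\right\}\right]. \tag{2.5}$$

*Consequently $\delta^V_\alpha$ is minimax if and only if $\alpha\ge1$.*

*Proof.* Since $\delta_0-\delta=u\delta_0$, the difference of the losses is

$$(\delta_0-1)^2-(\delta-1)^2=u\delta_0(\delta_0-1)+u\delta_0(\delta-1). \tag{2.6}$$

All expectations below are finite because $u$ and $v$ are bounded.

For the first term, fix $X=x\ne0$. The density $f_n(s)\propto s^{n/2-1}e^{-s/2}$ of $S$ and the equation (2.4) give, respectively,

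$$\delta_0(\delta_0-1)f_n(s)=-\frac{2}{(n+2)^2}\frac{d}{ds}\{s^2f_n(s)\},\qquad \frac{\partial}{\partial s}\,u\!\left(\frac{\|x\|^2}{s}\right)=\frac{(n+2)\,\alpha uv}{2s}.$$

As $s^2f_n(s)$ vanishes at $0$ and $\infty$, integration by parts in $s$ yields

$$E[u\delta_0(\delta_0-1)]=\alpha\,E[\delta_0uv]. \tag{2.7}$$

For the second term, recall that given $J$ the sum $T\sim\chi^2_{n+p+2J}$ is independent of the ratio $Z$. Therefore $E[T^2\mid J,Z]=(m+2J)\,E[T\mid J,Z]$. Since $\delta_0=T/\{(n+2)(1+Z)\}$ and $\delta=(1-v)T/m$, this gives

$$E[u\delta_0(\delta-1)]=E\left[\delta_0u\left\{(1-v)\frac{m+2J}{m}-1\right\}\right]=E\left[\delta_0u\left\{-v+\frac{2J}{m}(1-v)\right\}\right]. \tag{2.8}$$

The sum of (2.7) and (2.8) is (2.5).

If $\alpha\ge1$, the integrand in (2.5) is nonnegative by (2.4). The risk of $\delta$ then never exceeds the constant risk of the minimax estimator $\delta_0$, so $\delta$ is minimax. If $\alpha<1$ and $\lambda=0$, then $J=0$ and the integrand is negative, so $\delta$ is not minimax. $\square$

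The identity also shows where the improvement is strict. For $\alpha>1$ it is strict at every $\lambda\ge0$. For $\alpha=1$ only the term in $J$ remains, so it is strict exactly when $\lambda>0$. This recovers the behavior at $\lambda=0$ described by Rukhin (1992) and Maruyama (1998).

Maruyama's limit result is another consequence of (2.4). Write $\phi^{ST}(z)=\min\{1/(n+2),(1+z)/m\}$, so that $\delta^{ST}=\phi^{ST}(Z)S$.

**Proposition 2.1.** *For each $z>0$, $\phi^V_\alpha(z)\to\phi^{ST}(z)$ as $\alpha\to\infty$.*

*Proof.* By (2.2) and (2.4), $\phi$ is increasing and $1/m<\phi<\phi^{ST}<1$. Put $d=\phi^{ST}(z)-\phi(z)$, so that $0<md<z$. The slope of $\phi^{ST}$ is at most $1/m$, and hence $\phi^{ST}-\phi\ge d/2$ on $[z-md/2,\,z]$. On this interval $u\ge(n+2)d/2$ and $v\ge md/\{2(1+z)\}$. Integrating $\phi'(t)=\alpha uv/(2t)$ over the interval gives

$$1>\frac{\alpha(n+2)m^2d^3}{16\,z(1+z)}.$$

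Thus $d\to0$. $\square$

**Remark 2.1** Let $\phi$ be any continuously differentiable function with $0\le\phi\le1/(n+2)$ and $z\phi'(z)$ bounded, and define $u,v$ as above. The proof of Theorem 2.1 gives

$$R(\lambda,\delta_0)-R(\lambda,\phi(Z)S)=E\left[\delta_0\left\{2Z\phi'(Z)-uv+\frac{2J}{m}u(1-v)\right\}\right].$$

For such $\phi$, the inequality $2z\phi'\ge uv$ is therefore sufficient for minimaxity. The estimators of Ghosh (1994) are obtained from $\phi^V_1$ by replacing $p$, also in $m$, with a real number $q\in(0,p]$. The derivation of (2.4) does not require $p$ to be an integer, so they satisfy $u>0$ and

$$2z\phi'=u\left\{1-\frac{(n+q+2)\phi}{1+z}\right\}\ge uv .$$

Hence they are minimax as well.

**Remark 2.2** Under the entropy loss $\delta/\sigma^2-\log(\delta/\sigma^2)-1$, Maruyama's estimators are given by the same formula with $m=n+p$, and $\delta_0=S/n$. With $n$ in place of $n+2$, the relations (2.1)–(2.4) hold unchanged, and $0<u<p/m<1$. Put

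$$\rho=-u^{-1}\log(1-u)-1>0,\qquad H=u-(1-u)\rho .$$

Both are bounded, and $u\,dH/du=\rho$. The splitting (2.6) becomes

$$u\delta_0+\log(1-u)=H(\delta_0-1)+\rho\,(\delta-1).$$

Integrate the first term by parts, using $(\delta_0-1)f_n(s)=-(2/n)\{sf_n(s)\}'$. In the second, use $E[T\mid J,Z]=m+2J$. The result is (2.5) with the factor $\delta_0u$ replaced by $\rho$. So under this loss too, $\delta^V_\alpha$ dominates $\delta_0$ if and only if $\alpha\ge1$.

**Remark 2.3** The minimaxity of $\delta_0$ under quadratic loss, which Maruyama's proof also takes as known, follows from the usual limiting Bayes argument. Let $\eta=1/\sigma^2$ have prior density proportional to $\eta^{\varepsilon-1}e^{-\eta}$, with $\varepsilon>0$, and independently let $\theta\sim N_p(0,\tau I_p)$. Given $\eta$, the vector $X\sim N_p(0,(\tau+1/\eta)I_p)$ is independent of $S$. Its density is at least $w\,h(x)$, where $h$ is the $N_p(0,\tau I_p)$ density and $w=\{1+1/(\tau\eta)\}^{-p/2}$. The maximum risk of an arbitrary estimator $\delta(X,S)$ is therefore at least

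$$\int h(x)\,E\big[w\{\eta\,\delta(x,S)-1\}^2\big]\,dx\ \ge\ E\left[E(w\mid S)-\frac{E(w\eta\mid S)^2}{E(w\eta^2\mid S)}\right],$$

where we have minimized a quadratic in $\delta(x,S)$. The last integrand lies in $[0,1]$, and $w\uparrow1$ as $\tau\to\infty$. Given $S$, $\eta$ has a gamma distribution with shape $n/2+\varepsilon$, so the bound tends to $1/(n/2+\varepsilon+1)$. Letting $\varepsilon\to0$ gives $2/(n+2)$, the risk of $\delta_0$.
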